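\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of pseudo-likelihood consistency\\
for community detection in sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amini, Chen, Bickel and Levina proved that one step of their conditional
pseudo-likelihood algorithm consistently recovers two balanced communities,
uniformly over initial labelings with a given overlap with the truth. Their
proof treats directed networks first and reaches undirected networks by a
coupling. We prove both cases at once, using one application of Markov's
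inequality and one union bound. No concentration theorem is assumed. The
finite-sample bounds are recovered with their original constants and a smaller
failure probability. For undirected networks one of the two error terms
disappears, and in the sparse case the initial overlap may be arbitrarily close
to that of a random guess.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods for finding communities in a network start from a rough partition
and improve it by letting each node consult its neighbors. The rough partition
is usually computed from the same network, so it cannot be treated as
independent of the edges. A guarantee for the improvement step is therefore
most useful when it holds for all reasonable starting points simultaneously.

Amini, Chen, Bickel and Levina \cite{ACBL} gave such a guarantee for their
conditional pseudo-likelihood (CPL) algorithm under the stochastic block model
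\cite{HLL} with two balanced communities. For directed networks, they bound the
error probability of one node by Bernstein's inequality, and then bound the
number of errors by a Poisson-type tail inequality derived from a comparison
theorem of Hoeffding. The second step needs independent rows. For undirected
networks they therefore couple the graph to a directed one, split each error
into three events, and apply both layers of concentration to each event.

Later analyses of pseudo-likelihood have kept much of this plan. Zhao, Pan and
Du \cite{ZPD} work with a directed model and refer to the coupling for the
undirected one. Wang et al.\ \cite{WZLZG} use the coupling and inherit its
restriction on the parameters. Cerqueira and Levina \cite{CL} treat Gaussian
edge weights, and their uniform bound applies when the error probability of a
single node is exponentially small in the size of the network.

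General tools offer some shortcuts. The $\ell_\infty\to\ell_1$ deviation bound
of Gu\'edon and Vershynin \cite[Lemma~4.1]{GV} leads quickly to consistency,
but with only the square root of the error rate in \cite{ACBL}. The spectral
norm gives the right order when the adjacency matrix concentrates, which it
fails to do if degrees grow very slowly. One could also replace the coupling by
the tail bound for read-$k$ families \cite{GLSS}, which Dumitriu, Ju and Wang
\cite{DJW} use to study majority dynamics. That route keeps both layers of
concentration and leaves the dependence to an outside theorem.

This paper gives a direct proof of the full finite-sample statements. As
observed in \cite{ACBL}, the CPL step is a majority vote. If every node in a
set loses its vote, then the pooled vote of the set is lost too. The pooled
vote is linear in the edges, so it is a sum of independent variables in both
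models. We bound one exponential moment of this sum and count the sets.

The devices involved are known. Pooled votes, cast by the true labels, appear
in the work on robust community detection of Ding et al.\
\cite[Section~4]{DHLSS}, which follows Liu and Moitra \cite{LM}. Bounding a
count through the probability that all events in a subset occur is a standard
method; see Linial and Luria \cite{LL}. Our exponential tilt is the usual one
for block models \cite{ABH,ZZ}. The way we separate the two ends of an edge is
an elementary substitute for Finner's generalized H\"older inequality
\cite{Finner}, and the union bound over initial labelings is from \cite{ACBL}.
Our contribution is to combine these into one short computation that replaces
both layers of concentration and the coupling, with no loss in the constants.

Section~\ref{sec:alg} recalls the CPL step. The results are stated in
Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, and
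Section~\ref{sec:disc} comments on their scope.

\section{Algorithm}\label{sec:alg}

Let $A$ be the $n\times n$ adjacency matrix and $c\in\{1,2\}^n$ the vector of
true labels, regarded as fixed. For an initial labeling $e\in\{1,2\}^n$, define
the block sums and the confusion matrix by
\[
b_{i\ell}(e)=\sum_{j=1}^n A_{ij}1\{e_j=\ell\},\qquad
R_{k\ell}(e)=\frac1n\sum_{j=1}^n 1\{e_j=k,\ c_j=\ell\}.
\]
Let $\hat\pi$ and $\hat P$ be estimates of the class proportions and of the
$2\times2$ edge-probability matrix. Rescale the rows of $[nR(e)\hat P]^T$ to
sum to one, and call the result $(\hat\theta_{k\ell})$. The CPL step analyzed
in \cite{ACBL} is
\begin{equation}\label{eq:cpl}
\hat c_i(e)=\arg\max_{k\in\{1,2\}}
\Bigl\{\log\hat\pi_k+\sum_{\ell=1}^2 b_{i\ell}(e)\log\hat\theta_{k\ell}\Bigr\}.
\end{equation}
Ties may be broken in any way. The loss is the mismatch ratio
\[
M_n(e)=\min_{\phi}\frac1n\sum_{i=1}^n 1\{\hat c_i(e)\ne\phi(c_i)\},
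\]
where $\phi$ ranges over the two permutations of $\{1,2\}$.

\section{Consistency results}\label{sec:results}

We work in the setting of \cite[Section~3]{ACBL}, under the assumption
\begin{itemize}
\item[(E)] Both communities have size $m=n/2$, and $\hat\pi=(1/2,1/2)$.
\end{itemize}
Each $A_{ij}$ is Bernoulli with mean $P_{c_ic_j}$, where
\[
P=P(\alpha,\beta)=\frac1m
\begin{pmatrix}\alpha&\beta\\ \beta&\alpha\end{pmatrix}.
\]
In the \emph{directed} model all entries of $A$ are independent. In the
\emph{undirected} model $A$ is symmetric and the entries with $i\le j$ are
independent. The two models are parametrized in \cite{ACBL} by $a,b\in[0,m]$,
with
\begin{align}
\text{(directed)}\qquad &\alpha=a, &&\beta=b,\label{eq:dir}\\
\text{(undirected)}\qquad &\alpha=2a-a^2/m, &&\beta=2b-b^2/m.\label{eq:undir}
\end{align}

Throughout, $\gamma\in(0,1)\setminus\{\frac12\}$ and $\gamma m$ is an integer.
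Let $\Ec^\gamma$ be the set of labelings that agree with $c$ on exactly
$\gamma m$ nodes of each community. We study the worst-case loss
\[
M_n^*=\sup_{\hat P}\ \max_{e\in\Ec^\gamma}M_n(e),
\]
where $\hat P=P(\hat\alpha,\hat\beta)$ ranges over all choices of distinct
$\hat\alpha,\hat\beta\ge0$. Write
\[
\tau_n^2=\frac{(a-b)^2}{a+b},\qquad a_\gamma=\gamma a+(1-\gamma)b,\qquad
h(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma).
\]
For a real number $J$, let $u(J)$ be the solution $u>1$ of
\begin{equation}\label{eq:u}
\log u+\log\log u=\log\bigl(4h(\gamma)\bigr)-1+J.
\end{equation}
The left side is an increasing bijection from $(1,\infty)$ to $\mathbb R$. Thus
$u(J)$ is well defined, and it tends to infinity with $J$.

\begin{theorem}[Directed case]\label{thm:dir}
Consider the directed model \eqref{eq:dir} under \textup{(E)}, with $a\ne b$.
For $u_n=u\bigl(\frac14(1-2\gamma)^2\tau_n^2\bigr)$,
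\begin{equation}\label{eq:main}
\pr\Bigl[M_n^*\ge\frac{4h(\gamma)}{\log u_n}\Bigr]\le\exp\{-3nh(\gamma)\}.
\end{equation}
Hence $M_n^*\to0$ in probability if $\gamma$ is fixed and $\tau_n^2\to\infty$.
\end{theorem}

\begin{theorem}[Undirected case]\label{thm:undir}
Consider the undirected model \eqref{eq:undir} under \textup{(E)}, with
$a\ne b$. Suppose that $\eps\in(0,1)$ satisfies
\begin{equation}\label{eq:cond}
2(1+\eps)a_\gamma\le\eps(1-2\gamma)(a-b).
\end{equation}
Then \eqref{eq:main} holds with
$u_n=u\bigl(\frac14(1-\eps)^2(1-2\gamma)^2\tau_n^2\bigr)$. Hence $M_n^*\to0$ in
probability if $\gamma$ and $\eps$ are fixed and $\tau_n^2\to\infty$.
\end{theorem}

\begin{remark}
These statements contain Theorems~1 and~2 of \cite{ACBL}. There $\hat P$ is
obtained by putting estimates $\hat a,\hat b\in[0,m]$, ordered like $a,b$, into
\eqref{eq:dir} or \eqref{eq:undir}. Our supremum includes these matrices, since
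$t\mapsto2t-t^2/m$ is strictly increasing on $[0,m]$. The failure probabilities
in \cite{ACBL} are $\exp\{-n[h(\gamma)-\kappa_\gamma(n)]\}$ in the directed
case and three times this in the undirected case, where
\[
\kappa_\gamma(n)=\frac1n\Bigl[\log\frac{n}{4\pi\gamma(1-\gamma)}+\frac1{3n}\Bigr].
\]
Both exceed ours, because integrality of $\gamma m$ forces $n\ge4$ and so
$\kappa_\gamma(n)>0$. The directed threshold in \cite{ACBL} is the one in
\eqref{eq:main}. The undirected threshold is the larger quantity
$4h(\gamma)(1/\log u_n+2/\log v_n)$, and
$v_n=u\bigl(\eps^2a_\gamma/(1+\eps/3)\bigr)$ meets the requirements placed
there on $v_n$.
\end{remark}

Both theorems come from a single inequality. Let $p$ be the larger and $q$ the
smaller of $\gamma\alpha+(1-\gamma)\beta$ and $(1-\gamma)\alpha+\gamma\beta$.
If $\alpha\ne\beta$, then $p>q>0$. Put
\[
I=\tfrac12\bigl(\sqrt p-\sqrt q\bigr)^2.
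\]

\begin{theorem}[Both cases]\label{thm:both}
Assume \textup{(E)}, and let $\alpha,\beta\in[0,m]$ be distinct. In either
model, for every $x>0$,
\begin{equation}\label{eq:both}
\pr[M_n^*\ge x]\le\exp\bigl\{nh(\gamma)-nx(I-1+\log x)\bigr\}.
\end{equation}
In particular, \eqref{eq:main} holds with $u_n=u(J)$ for every $J\le I$.
\end{theorem}

\begin{remark}\label{rem:free}
Condition \eqref{eq:cond} is restrictive. It implies
$(1-6\gamma)a>(5-6\gamma)b$, and for $a>b$ it forces $\gamma<1/6$ and $b<a/5$.
Sparse networks do not need it: \emph{if $a+b\le m/2$, then the conclusion of
Theorem~\ref{thm:dir} holds unchanged in the undirected model
\eqref{eq:undir}, for every $\gamma\ne\frac12$.} This is verified at the end of
Section~\ref{sec:proofs}. As in the directed case, consistency persists when
$\gamma\to\frac12$, provided $(1-2\gamma)^2\tau_n^2\to\infty$.
\end{remark}

\section{Proofs of consistency results}\label{sec:proofs}

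Code the labels $1,2$ as $+1,-1$. This turns $e\in\Ec^\gamma$ into a sign
vector $\sigma$ and $c$ into a sign vector $z$. The vote at node $i$ is
\[
\xi_i(e)=\sum_{j=1}^n A_{ij}z_i\sigma_j=z_i(A\sigma)_i.
\]
The nodes $j$ with $z_i\sigma_j=1$ are $\gamma m$ members of the community of
$i$ and $(1-\gamma)m$ members of the other one. For $z_i\sigma_j=-1$ the two
counts are exchanged. Replacing $z$ by $-z$ if necessary, we therefore have
\begin{equation}\label{eq:pq}
\sum_{j:\,z_i\sigma_j=1}\ex A_{ij}=p,\qquad
\sum_{j:\,z_i\sigma_j=-1}\ex A_{ij}=q
\end{equation}
for all $i$ and all $e\in\Ec^\gamma$.

\subsection{Proof of Theorem \ref{thm:both} (both cases)}

We first check that the CPL step is a vote. For $e\in\Ec^\gamma$, the matrix
$2R(e)$ has diagonal entries $\gamma$ and off-diagonal entries $1-\gamma$. Hence
$\hat\theta_{11}=\hat\theta_{22}=\theta$ and
$\hat\theta_{12}=\hat\theta_{21}=1-\theta$, where
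\[
\theta=\frac{\gamma\hat\alpha+(1-\gamma)\hat\beta}{\hat\alpha+\hat\beta}
\in(0,1)\setminus\{\tfrac12\}.
\]
The two scores in \eqref{eq:cpl} differ by
$(A\sigma)_i\log\{\theta/(1-\theta)\}$. So the nodes with $(A\sigma)_i>0$
receive one label and those with $(A\sigma)_i<0$ receive the other. Since the
loss ignores the names of the labels, for every $\hat P$ we have
\begin{equation}\label{eq:vote}
nM_n(e)\le\#\{i:\xi_i(e)\le0\}.
\end{equation}

\begin{lemma}\label{lem:set}
In either model, for every $e\in\Ec^\gamma$ and every set $S$ of nodes,
\[
\pr\bigl[\xi_i(e)\le0\text{ for all }i\in S\bigr]\le\exp(-I|S|).
\]
\end{lemma}

\begin{proof}
Let $\rho=(q/p)^{1/4}\in(0,1)$. Set $w_{ij}=\rho^{z_i\sigma_j}$ for $i\in S$
and $w_{ij}=1$ for $i\notin S$. On the event in question,
\[
W:=\prod_{i,j}w_{ij}^{A_{ij}}=\rho^{\sum_{i\in S}\xi_i(e)}\ge1,
\]
so its probability is at most $\ex W$. If $B$ is Bernoulli with mean $r$ and
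$v,w>0$, then $vw\le(v^2+w^2)/2$ gives
\[
\ex\bigl[(vw)^B\bigr]=1+r(vw-1)
\le\exp\Bigl\{\frac r2(v^2-1)+\frac r2(w^2-1)\Bigr\}.
\]
Now $W$ is a product of independent factors of this form. An undirected pair
$i<j$ contributes $(v,w)=(w_{ij},w_{ji})$, and a directed pair or a loop
contributes $(v,w)=(w_{ij},1)$. Multiplying the bounds and using \eqref{eq:pq},
\[
\log\ex W\le\frac12\sum_{i,j}(w_{ij}^2-1)\,\ex A_{ij}
=\frac{|S|}2\bigl[p(\rho^2-1)+q(\rho^{-2}-1)\bigr]=-I|S|.\qedhere
\]
\end{proof}

To prove \eqref{eq:both} we may assume $x\le1$ and $I-1+\log x>0$, since
otherwise it is trivial. Let $s=\lceil nx\rceil$. By \eqref{eq:vote}, if
$M_n^*\ge x$ then the event of Lemma~\ref{lem:set} occurs for some
$e\in\Ec^\gamma$ and some $S$ of size $s$. The numbers of choices for $e$ and
$S$ are
\[
\binom m{\gamma m}^2\le\exp\{nh(\gamma)\},\qquad
\binom ns\le\frac{n^s}{s!}\le\exp\{s(1-\log x)\}.
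\]
The first bound holds because $\binom m{\gamma m}\exp\{-mh(\gamma)\}$ is a
binomial probability, and the second because $n\le s/x$ and
$s^s/s!\le\exp(s)$. The union bound gives
\[
\pr[M_n^*\ge x]\le\exp\{nh(\gamma)-s(I-1+\log x)\},
\]
and \eqref{eq:both} follows from $s\ge nx$.

Finally, let $J\le I$, $u=u(J)$ and $x=4h(\gamma)/\log u$. Equation
\eqref{eq:u} says exactly that $J-1+\log x=\log u$. Hence
$x(I-1+\log x)\ge4h(\gamma)$, and \eqref{eq:both} gives \eqref{eq:main}.\qed

\subsection{Proof of Theorem \ref{thm:dir} (directed case)}

By Theorem~\ref{thm:both}, only a lower bound on $I$ is needed. For $y,y'>0$,
\begin{equation}\label{eq:sqrt}
\frac12\bigl(\sqrt y-\sqrt{y'}\bigr)^2
=\frac{(y-y')^2}{2(\sqrt y+\sqrt{y'})^2}\ge\frac{(y-y')^2}{4(y+y')}.
\end{equation}
Here $p-q=|(1-2\gamma)(a-b)|$ and $p+q=a+b$, so
$I\ge\frac14(1-2\gamma)^2\tau_n^2$.\qed

\subsection{Proof of Theorem \ref{thm:undir} (undirected case)}

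Put $D=(1-2\gamma)(a-b)$, so that $D+2a_\gamma=a+b$. Condition \eqref{eq:cond}
gives $0<a_\gamma\le\eps D/2\le\eps(a+b)/2$. Since $a\le\alpha\le2a$ and
$b\le\beta\le2b$,
\[
p\ge(1-\gamma)a+\gamma b=D+a_\gamma\ge2a_\gamma\ge q.
\]
Apply \eqref{eq:sqrt} to the inner pair $y=D+a_\gamma$, $y'=2a_\gamma$ to get
\[
I\ge\frac{(D-a_\gamma)^2}{4(a+b+a_\gamma)}
\ge\frac{(1-\eps/2)^2}{1+\eps/2}\cdot\frac{D^2}{4(a+b)}
\ge\frac14(1-\eps)^2(1-2\gamma)^2\tau_n^2.
\]
The last step uses that $(1-\eps/2)^2$ and $1/(1+\eps/2)$ are both at least
$1-\eps$. Theorem~\ref{thm:both} now applies.\qed

\medskip
For Remark~\ref{rem:free}, assume $a+b\le m/2$ in place of \eqref{eq:cond}.
Then $|\alpha-\beta|=|a-b|\{2-(a+b)/m\}\ge\frac32|a-b|$ and
$\alpha+\beta\le2(a+b)$. By \eqref{eq:sqrt},
$I\ge\frac9{32}(1-2\gamma)^2\tau_n^2\ge\frac14(1-2\gamma)^2\tau_n^2$, as
required.

\section{Discussion}\label{sec:disc}

The distinction between directed and undirected networks enters the proof of
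Theorem~\ref{thm:both} only once. An undirected edge takes part in two votes,
and the inequality $vw\le(v^2+w^2)/2$ separates them. The coupling in
\cite{ACBL} instead counts the harmful edges created by symmetrization and
discards the helpful ones, which is the origin of condition \eqref{eq:cond} and
of the term in $v_n$. In the present proof, \eqref{eq:cond} serves only to
express $I$ through $a$ and $b$ when the network may be dense.

Like the two theorems it reproves, the argument concerns a single CPL step with
two balanced communities. We have not treated the unbalanced extension in the
supplement to \cite{ACBL}, or the convergence of the full iteration.

\end{document}
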